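# Uniform Approximation by Threshold Networks with Sharp Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

Let $f(x)=\iint c(v,b)\,\sigma(v\cdot x+b)\,d\tau(v)\,db$ on the unit ball of $\mathbf R^d$, where $\sigma$ is the unit step function, $|b|\le1$, and $\tau$ is a probability measure on the unit sphere. We show that $n\ge2^d$ neurons approximate $f$ uniformly with error at most $C\sqrt{\|c\|_1\|c\|_\infty\log d}\;n^{-1/2-1/(2d)}$, where $C$ is an absolute constant. For networks with bounded coefficient sums we prove a matching lower bound, including the factor $\sqrt{\log d}$. For rotation-invariant $\tau$, Makovoz's estimate holds for all $n$ and $d$ without its logarithm and with an absolute constant.

## 1

The problem studied here is to replace an integral of half-space indicators by a short sum. Let $d\ge2$, let $D$ be the closed unit ball of $\mathbf R^d$, let $S$ be its boundary, and put $Q:=S\times[-1,1]$. For $\theta=(v,b)\in Q$ let $\sigma_\theta(x):=\sigma(v\cdot x+b)$, where $\sigma$ is the indicator of $[0,\infty)$. A neuron with any other parameters coincides on $D$ with zero or with one of these. A signed measure $\nu$ on $Q$, of total variation $\|\nu\|$, defines the function $f_\nu:=\int\sigma_\theta\,d\nu$. With $\|f\|:=\sup_D|f|$, set

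$$E_n(f,R):=\inf\Big\{\Big\|f-\sum_{k=1}^na_k\sigma_{\theta_k}\Big\|:\ \theta_k\in Q,\ \sum_k|a_k|\le R\Big\}.$$

Our target functions are

$$f(x)=\int_S\int_{-1}^1c(v,b)\,\sigma(v\cdot x+b)\,db\,d\tau(v),\tag{1}$$

where $\tau$ is a probability measure. Norms of $c$ refer to $db\,d\tau$, so $\|c\|_1\le2\|c\|_\infty$. The letter $C$ denotes positive *absolute* constants, which may change from line to line. A tilde marks a random object.

Barron [1] obtained the uniform rate $n^{-1/2}$ under a bound on $\|c\|_1$. Makovoz [10, Theorem 2] proved that if $\tau$ is rotation-invariant and $\|c\|_\infty\le1$, then

$$E_n(f,2)\le C_d\,n^{-1/2-1/(2d)}\sqrt{\log n}.\tag{2}$$

Ma, Siegel, and Xu [9], using Matoušek's discrepancy theorem [11], removed the logarithm and the boundedness assumption. In the form given by Siegel [14], who also treats powers of the ReLU, the result is

$$E_n(f_\nu,\|\nu\|)\le C_d\,\|\nu\|\,n^{-1/2-1/(2d)}.\tag{3}$$

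The order in $n$ in (3) is best possible [15]. What remains is the dependence on $d$. The method behind (3) gives $C_d\le C\sqrt d$ (see the Example in Section 2), and we know of no better bound. Recent related work concerns $L_p$ densities and $L_p$ errors in fixed dimension [7].

If $n<2^d$, then $n^{-1/(2d)}$ lies between $2^{-1/2}$ and $1$. The gain over Barron's rate therefore appears only for $n\ge2^d$. In that range we find the exact order in both $n$ and $d$.

**THEOREM 1.** *For every $\tau$, every $f$ of the form (1) with bounded $c$, and every $n\ge2^d$,*

$$E_n(f,\|c\|_1)\le C\sqrt{\|c\|_1\|c\|_\infty\log d}\;n^{-1/2-1/(2d)}.\tag{4}$$

Under the original hypotheses of (2), the constant even tends to zero.

**THEOREM 2.** *If $\tau$ is rotation-invariant and $\|c\|_\infty\le1$, then*

$$E_n(f,2)\le C\,n^{-1/2-1/(2d)}\qquad(n\ge1),\tag{5}$$

$$E_n(f,2)\le C\,d^{-1/4}\sqrt{\log d}\;n^{-1/2-1/(2d)}\qquad(n\ge2^d).\tag{6}$$

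The third theorem shows that both the geometric mean and the logarithm in (4) are needed.

**THEOREM 3.** *For every $A\ge1$ there are $\kappa(A)>0$ and $d(A)$ with the following property. If $d\ge d(A)$, $n\ge2^d$, and $d^{-1/2}\le V\le2$, then there is an $f$ of the form (1) with $\|c\|_\infty\le1$ and $\|c\|_1\le V$ for which*

$$E_n(f,AV)\ge\kappa(A)\sqrt{V\log d}\;n^{-1/2-1/(2d)}.\tag{7}$$

*Remarks.* (1) For large $d$ and all $n\ge2^d$, the supremum of $E_n(f,2)$ over all $\tau$ and all $\|c\|_\infty\le1$ thus equals $\sqrt{\log d}\;n^{-1/2-1/(2d)}$ up to absolute factors.

(2) Taking $V=d^{-1/2}$ shows that the constant in (3) is at least $d^{1/4}\sqrt{\log d}/C$ for large $d$. So the boundedness of $c$, which does not affect the order in $n$, saves a power of the dimension. No sharpening of the constant in (3) could yield Theorem 1.

The upper bounds are proved in Section 2. They follow the partial colouring scheme of [11], adapted to unequal weights as in [14]. The additional step is to preserve all polynomial moments up to a degree of order $dN^{1/d}$ while $N$ neurons remain. (Local moment conditions of low degree were used for zonoids by Bourgain and Lindenstrauss [5].) Theorem 3 is proved in Section 3 by testing against Riesz products. We cancel their low-order terms by a device from the theory of Sidon sets (cf. [12]) and control the other terms by a pigeonhole argument in the manner of Beck [2].

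## 2

We use four known results. For (a) and (b), recall that the sets $\{\theta:\sigma_\theta(x)=1\}$, $x\in D$, form a class of VC dimension at most $d$ [9], and that allowing a variable threshold gives dimension at most $d+2$. Let $\nu$ be a positive measure on $Q$ of mass at most $V$.

(a) *Sampling* [4, Chap. 13]. Random sampling from $\nu$ yields a positive measure of the same mass, with at most $N$ atoms, that differs from $\nu$ by at most $CV\sqrt{d/N}$ on every set $\{\theta:v\cdot x+b\ge s\}$.

(b) *Packing* [6]. In the pseudometric $\nu\{\theta:\sigma_\theta(x)\ne\sigma_\theta(y)\}$, the ball $D$ has an $\varepsilon V$-net with at most $\max\{1,(C/\varepsilon)^d\}$ points.

(c) *Partial colouring* [8]. Suppose that finitely many $u_j\in\mathbf R^N$ and $\lambda_j\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le N/16$. Then some $z\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|z\cdot u_j|\le\lambda_j|u_j|$ for all $j$. (The tolerance in [8] is removed by compactness.)

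(d) *Approximation of the step* [16]. For $\ell\ge1$ there are polynomials $p,q$ of degree at most $\ell$ with

$$(\sigma(s)-p(s))^2\le q(s)\le C(1+\ell|s|)^{-4},\qquad|s|\le2.$$

Indeed, Vaaler approximates the indicator of $|\phi|\le\pi/2$ by an even trigonometric polynomial of degree $k$, with error at most $(F_k(\phi-\pi/2)+F_k(\phi+\pi/2))/(2k+2)$. Here $F_k$ is the Fejér kernel, $F_k(0)=k+1$. Take $k=\lfloor\ell/2\rfloor$, put $s=2\cos\phi$, and square.

**LEMMA 1.** *Let $\nu$ be a positive measure with $N$ atoms and mass at most $V$. Let $\mathcal P$ be a space of functions on $Q$ that contains the constants and has dimension at most $N/64$. Suppose that $\delta>0$ and*

$$\inf_{p\in\mathcal P}\int(\sigma_\theta(x)-p(\theta))^2\,d\nu(\theta)\le\delta V\qquad(x\in D).$$

*Then there is a positive measure $\nu'$, supported on at most $7N/8$ of the atoms and agreeing with $\nu$ on $\mathcal P$, such that*

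$$\|f_\nu-f_{\nu'}\|\le CV\sqrt{\frac{\delta d\log B}{N}},\qquad B:=2+\frac1{\delta N^{1/d}}.$$

*Proof.* Let $\theta_i$, $i\le N':=\lceil N/2\rceil$, be the lightest atoms. Their weights satisfy $a_i\le2V/N$. Let $Y\subset\mathbf R^{N'}$ be the space of vectors $(a_ip(\theta_i))$, $p\in\mathcal P$, and let $u_x$ be the projection of $(a_i\sigma_{\theta_i}(x))$ onto $Y^\perp$. Then $|u_x|\le R:=V\sqrt{2\delta/N}$.

By (b), for each $k\ge0$ there is a $4^{-k}\delta V$-net $\mathcal N_k$ with at most $(C4^kB)^dN$ points. We stop at a level that represents all of the finitely many vectors $u_x$. The *links* of level zero are the $u_y$, $y\in\mathcal N_0$. The links of level $k\ge1$ are the differences $u_y-u_{y'}$, where $y\in\mathcal N_k$ and $y'$ is a chosen nearest point of $\mathcal N_{k-1}$. A link of level $k$ has length at most $2^{1-k}R$, and each $u_x$ is a sum of links, one from each level.

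Assign to links of level $k$ the threshold

$$\lambda_k:=4\big(d\log(C4^kB)+k+5\big)^{1/2},$$

and assign the threshold zero to a basis of $Y$. The sum in (c) is at most $N\sum_ke^{-k-5}+N/64\le N'/16$. We obtain $z\perp Y$ with

$$|z\cdot u_x|\le R\sum_k2^{1-k}\lambda_k\le CR\sqrt{d\log B}.$$

After changing the sign of $z$ if necessary, at least $N/8$ of its coordinates equal $-1$. Replace $a_i$ by $a_i(1+z_i)$. This changes $f_\nu(x)$ by exactly $z\cdot u_x$. ∎

**EXAMPLE.** Take $\delta=CN^{-1/d}$, and let $\mathcal P$ be spanned by $1$ and the functions $\theta\mapsto\sigma_\theta(x)$ with $x$ in a $\delta V$-net. By (b), the lemma applies for $N\ge128$ and gives the error $CV\sqrt d\,N^{-1/2-1/(2d)}$. Starting from (a) and iterating, we recover (3) with $C_d=C\sqrt d$.

When $\nu$ gives little mass to thin slabs, polynomials are a better choice of $\mathcal P$.

**LEMMA 2.** *Let $d\ge50$ and $n\ge(3/2)^d$. Let $\nu$ be a positive measure with $\|\nu\|\le V\le d^2K$ and*

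$$\int(1+\lambda|v\cdot x+b|)^{-4}\,d\nu\le K/\lambda\qquad(x\in D,\ \lambda\ge d).\tag{8}$$

*Then $E_n(f_\nu,\|\nu\|)\le C\sqrt{VK\log d}\;n^{-1/2-1/(2d)}$.*

*Proof.* Use (a) with a very large $N_0$ to obtain $\nu_0$, with $\|f_\nu-f_{\nu_0}\|$ as small as we wish. The function $(1+\lambda|s|)^{-4}$ has total variation $2$, and $d>2$. Hence, for large $N_0$, the measure $\nu_0$ satisfies (8) with $2K$ in place of $K$ whenever $d\le\lambda\le dN_0^{1/d}$.

For $N>n$, put $\lambda=dN^{1/d}$ and $\ell=\lfloor\lambda/50\rfloor$. Let $\mathcal P_N$ consist of the restrictions to $Q$ of polynomials of degree at most $\ell$. Since $|v|^2=1$, we have, with $s=5N^{-1/d}$,

$$\dim\mathcal P_N\le2\binom{\ell+d}{d}\le2(1+1/s)^de^{s\ell}\le2(0.96)^dN.$$

This is at most $N/64$ once $d\ge120$. For $50\le d<120$ the lemma follows from (3), because then $V\le C\sqrt{VK}$. So assume $d\ge120$.

Suppose that we have reached a positive measure $\nu'$ with $N$ atoms, $n<N\le N_0$, that agrees with $\nu_0$ on $\mathcal P_N$. By (d),

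$$\int(\sigma-p)^2(v\cdot x+b)\,d\nu'\le\int q(v\cdot x+b)\,d\nu'=\int q(v\cdot x+b)\,d\nu_0\le CK/\lambda.$$

Thus Lemma 1 applies with $\delta=CK/(V\lambda)$ and $B\le2+d^3$. It removes an eighth of the atoms at the cost

$$C\sqrt{VK\log d}\;N^{-1/2-1/(2d)}.$$

The spaces $\mathcal P_N$ shrink as $N$ decreases, so the step can be repeated until at most $n$ atoms remain. The costs are dominated by a geometric series. ∎

*Proof of Theorem 1.* For bounded $d$, use (3) and $\|c\|_1\le2\|c\|_\infty$. For large $d$, the positive and negative parts of $c\,db\,d\tau$ satisfy (8) with $K=\|c\|_\infty$, by integration in $b$. Apply Lemma 2 to each, with $V=\|c\|_1$ and $\lfloor n/2\rfloor$ neurons. ∎

*Proof of Theorem 2.* Put $V_j:=2^jd^{-1/2}$. Divide $Q$ into the zones $|b|\le V_0$ and $V_{j-1}<|b|\le V_j$, where $j\ge1$ and $2^j<2\sqrt d$. Divide each zone into four pieces according to the signs of $b$ and $c$. Let $\nu$ be the restriction of $|c|\,db\,d\tau$ to a piece of zone $j$, so that $\|\nu\|\le V_j$. Allot $n_j:=\lfloor2^{-j-4}n\rfloor$ neurons to it. This uses at most $n/2$ neurons in all.

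The spherical tail bound $\tau\{|v\cdot x|\ge s\}\le2e^{-ds^2/2}$ gives

$$\tau\{|v\cdot x|\ge V_j/4\}\le\varepsilon_j:=\min(1,C\,64^{-j}),\qquad\varepsilon_0=1.$$

For the other directions, and $j\ge1$, we have $|v\cdot x+b|\ge V_j/4$ on the zone. The integral in (8) is therefore at most $\varepsilon_j/\lambda+C\lambda^{-4}V_j^{-3}$. So (8) holds with $K_j=C8^{-j}$.

For large $d$ and $n\ge2^d$, we have $V_j\le d^2K_j$ and $n_j\ge(3/2)^d$. Lemma 2 bounds the error of the piece by

$$C\,2^{-j}d^{-1/4}\sqrt{\log d}\;2^{3j/4}n^{-1/2-1/(2d)}.$$

Summation proves (6). Bounded $d$ is again covered by (3).

For (5), it now suffices to prove $E_n(f,2)\le Cn^{-1/2}$ for all $n$. We use a version of the usual variance-sensitive VC estimate (cf. [4, Chap. 13]). On a piece, $\sigma_\theta(0)$ is constant, so every positive measure $\nu'$ on it satisfies

$$\int(\sigma_\theta(x)-\sigma_\theta(0))^2\,d\nu'=|f_{\nu'}(x)-f_{\nu'}(0)|.$$

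For $\nu'=\nu$ this is at most $\varepsilon_jV_j$. Hence Lemma 1, with $\mathcal P$ the constants and $\delta=2\varepsilon_j$, applies to any $\nu'$ of the same mass that has $N\ge64$ atoms and satisfies $\|f_\nu-f_{\nu'}\|\le\varepsilon_jV_j$. With a large absolute $C_0$, put

$$\eta_j:=C_0V_j\sqrt{d\,\varepsilon_j(j+1)2^j/n}.$$

If $\eta_j\le\varepsilon_jV_j$, then $n_j\ge64$. Starting from (a), we can iterate Lemma 1 down to $n_j$ atoms, because the accumulated error stays below $\eta_j$. If $\eta_j>\varepsilon_jV_j$, replace $f_\nu$ by the constant $f_\nu(0)$, again with error at most $\eta_j$. All these constants together take one neuron. Finally, $\sum_j\eta_j\le Cn^{-1/2}$. ∎

## 3

Throughout this section $n\ge2^d$ and $d^{-1/2}\le V\le2$. We shall choose small absolute constants $\beta,\gamma>0$ and a large $\Lambda=\Lambda(A)\ge1$. The constants $C$ do not depend on them. We always assume that $d$ exceeds a bound depending only on these choices and on $A$. Set

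$$h:=\frac{\gamma}{d\,n^{1/d}},\quad m:=\Big\lceil\frac{\Lambda nh}{V}\Big\rceil,\quad p:=\beta d\log d,\quad t:=\sqrt{p/m},\quad\Delta:=\sqrt{h/n}.$$

Then $n^{1/2}\le m\le n^{1-1/d}$, $h\ge n^{-1/2}$, and $t\le1$.

*A weight.* For $k=d-1,d$, let $\rho_k$ be the probability density on $\mathbf R^k$ proportional to $(1-|x|^2)_+^{4d}$. Let $\omega_k$ be the volume of the unit ball in $\mathbf R^k$. For unit vectors $a_i$ and $r=2d,\,2d+1$,

$$\rho_k\le C^d/\omega_k,\qquad\|\partial_{a_1}\cdots\partial_{a_r}\rho_k\|_{L_1}\le(Cd)^r.\tag{9}$$

To see this, note that the normalizing integral is at least $2^{-k}(3/4)^{4d}\omega_k$. Cauchy's estimate on the polydisc of radius $1/r$ bounds the derivative of the polynomial on the unit ball by $5^{4d}r^r$. The one-dimensional marginals of $\rho_k$ are proportional to $(1-s^2)_+^{4d+(k-1)/2}$. They are bounded by $C\sqrt d$ and have variance at most $1/(9d)$.

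Let $\mathbf e=(1,0,\dots,0)$. Let $w$ be the density of $\tilde x/4+\tilde s\,\mathbf e$, where $\tilde x$ has density $\rho_d$ and $\tilde s$ is independent and uniform on $[-V/16,V/16]$. Then $w$ is log-concave and supported in $|x|\le3/8$. It satisfies (9), and its marginals are bounded by $C\sqrt d$.

For $y_j=(1,u_j)$ with $|u_j|\le1$, the density $w_j$ of $y_j\cdot x$ under $w$ satisfies

$$w_j\le8/V,\qquad w_j(s)\ge1/(8V)\quad\text{for }|s|\le V/64.\tag{10}$$

The first bound comes from $\tilde s$. For the second, $w_j$ is even and unimodal with variance at most $V^2$, so the set $V/64\le|s|\le2V$ has mass at least $1/2$.

*A profile.* Let $\psi$ be the cosine transform of a fixed smooth probability density supported in $[1/8,1/4]$, and put $\varphi:=\psi*\psi$. Then $|\psi|\le1$, and $\psi\ge1/2$ on $[0,2]$. Dividing the Fourier transforms by powers of the frequency gives primitives of every order $r\ge0$ with

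$$|\psi^{(-r)}(s)|+|\varphi^{(-r)}(s)|\le C^{r+1}(1+|s|)^{-2}.\tag{11}$$

For $i=(j,l)\in\{1,\dots,m\}\times\mathbf Z$, put $\psi_i(x):=\psi(y_j\cdot x/h-l)$. Poisson summation gives

$$\sum_i\psi_i(x)\psi_i(x')=m\,\Gamma(x-x'),\qquad\Gamma(x):=\frac1m\sum_{j=1}^m\varphi(y_j\cdot x/h).\tag{12}$$

We first choose the directions. Write $m':=\lceil m/2\rceil$.

**LEMMA 3.** *If $\gamma$ is small, there are distinct $u_1,\dots,u_m$ in the unit ball of $\mathbf R^{d-1}$ such that $u_1,\dots,u_{m'}$ are at mutual distances at least $n^{-1/d}/C$, and*

$$\int|\Gamma(x-x')|^kw(x')\,dx'\le C^k\,2^{-d}d^{-\min(k,d)/4}\,n^{-1}\qquad(k\ge15,\ |x|\le3/8).\tag{13}$$

*Proof.* Choose the $\tilde u_j$ independently with density $\rho_{d-1}$. By (9), a given point has another within distance $\varrho$ with probability at most $mC^d\varrho^{d-1}$. This is at most $1/4$ if $\varrho$ is a small absolute multiple of $n^{-1/d}$. So with probability at least $1/2$ there are $m'$ separated points, which we list first.

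Let $\bar\Gamma:=\mathbf E\Gamma$. The function $\Gamma-\bar\Gamma$ has Lipschitz constant $C/h$. Hoeffding's inequality on a $1/n$-net of $D$ gives $\|\Gamma-\bar\Gamma\|\le n^{-1/5}$, except with probability $2(3n)^d\exp(-n^{1/10}/C)<1/2$. Fix a choice with both properties. For $k\ge15$,

$$n^{-k/5}\le n^{-2}n^{-k/15}\le n^{-1}2^{-d}d^{-k/4}.$$

It remains to prove (13) for $\bar\Gamma$.

Write $x=(x_1,\hat x)$. We have $\int|\bar\Gamma(x)|\,dx_1\le Ch$ and $|\bar\Gamma(x)|\le\eta(|\hat x|/h)$, where

$$\eta(s):=C\min\{1,\ \sqrt d/s,\ (Cd/s)^{2d}\}.$$

The second entry follows from the bound on the marginals of $\rho_{d-1}$. The third follows from (9), (11), and $2d$ integrations by parts in $u$. Since $\omega_{d-1}/\omega_d\le C\sqrt d$, the integral to be estimated is at most

$$(Ch)^d\int_0^\infty\eta(s)^{k-1}\,d(s^{d-1}).$$

In the last integral, the range $s\le d^{3/4}$ contributes at most $C^kd^{3d/4}$. On the remaining range $\eta^{k-1}\le(Cd^{-1/4})^{k-2}\eta$, which gives at most $C^kd^{-k/4}(Cd)^d$. Finally, $(Cdh)^d=(C\gamma)^d/n\le2^{-d}/n$ for small $\gamma$. ∎

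*A smoothing operator.* Take $d$ independent variables with density proportional to $(\sin s/s)^{4d}$. Each has $2d$-th moment at most $C\sqrt d$. Multiply the resulting vector by $h/d^2$, apply a uniformly random rotation, and call the result $\tilde z$. Its characteristic function vanishes outside the ball of radius $L:=d^4/h$, and $\mathbf E|\tilde z|^{2d}\le(h/d)^{2d}$. In particular,

$$\mathbf E|\tilde z|\le h/d,\qquad\mathbf P(|\tilde z|>1/2)\le n^{-2}.\tag{14}$$

Regard the functions $f_\nu$ as defined on all of $\mathbf R^d$, and put

$$UF(x):=\mathbf E\big[F(x+\tilde z)-F(x+\tilde z-h\mathbf e)\big],\qquad T_i(F):=\frac Vh\int UF\,\psi_i\,w\,dx.$$

If $\chi$ is the distribution function of a coordinate of $\tilde z$, then

$$U\sigma_\theta(x)=\chi(v\cdot x+b)-\chi(v\cdot x+b-hv_1).\tag{15}$$

This is a ridge function whose profile is bounded by $1$ and has $L_1(\mathbf R)$ norm at most $h$. Define $T_i^0$ like $T_i$, but with $\tilde z=0$. By (11), (14), and the bound on the marginals of $w$,

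$$\sum_l|T_{j,l}(\sigma_\theta)-T^0_{j,l}(\sigma_\theta)|\le Cd^{-1/2}\qquad\text{for each }j.\tag{16}$$

The next lemma says that a neuron has only a bounded number of significant coefficients.

**LEMMA 4.** *Let $\gamma$ be small and $\theta=(v,b)\in Q$. Let $j_0\le m'$ minimize the angle $\alpha_j$ between the lines $\mathbf Rv$ and $\mathbf Ry_j$. Then*

$$\sum_{j\le m',\ j\ne j_0}\ \sum_l|T_{j,l}(\sigma_\theta)|\le2^{-d}.\tag{17}$$

*Moreover, for each $\varepsilon>0$ there is an integer $N_\varepsilon$, depending only on $\varepsilon$, such that for $d\ge d(\varepsilon)$ the sum of $|T_{j,l}(\sigma_\theta)|$ over $j\le m'$ and $l\in\mathbf Z$ is at most $\varepsilon$ after at most $N_\varepsilon$ terms are deleted.*

*Proof.* For $j\ne j_0$, choose $a\perp v$ with $a\cdot y_j=1$ and $|a|\le C/\alpha_j$. The function $U\sigma_\theta$ is constant along $a$, so

$$T_{j,l}(\sigma_\theta)=Vh^{2d-1}\int U\sigma_\theta(x)\,\psi^{(-2d)}(y_j\cdot x/h-l)\,\partial_a^{2d}w(x)\,dx.$$

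The integral of $|\partial_a^{2d}w|$ over a hyperplane normal to $v$ is at most $\|\partial_v\partial_a^{2d}w\|_{L_1}$. Thus (9), (11), and (15) give

$$\sum_l|T_{j,l}(\sigma_\theta)|\le(Cdh/\alpha_j)^{2d}.$$

The lines $\mathbf Ry_j$, $j\le m'$, make mutual angles at least $\varrho=n^{-1/d}/C$. Hence $\alpha_j\ge\varrho/2$ for $j\ne j_0$, and at most $(C2^k)^d$ indices have $\alpha_j\le2^k\varrho$. The sum in (17) is therefore at most $\sum_{k\ge0}(C2^k)^d(C\gamma2^{-k})^{2d}\le2^{-d}$.

Now consider $j_0$. By (16), we may work with $T^0_{j_0,l}(\sigma_\theta)$. This is a difference of two expressions $8\int F(s)\psi(s-l)\,ds$, where $F(s)=VP(hs)/8$ and $P$ is the density of $y_{j_0}\cdot x$ under the restriction of $w$ to a half-space. By Prékopa's theorem [13], marginals of log-concave functions are log-concave. So $F$ is log-concave and compactly supported, and $F\le1$ by (10).

Ignore the case $F=0$ and write $F=e^{-\Phi}$ on its support, with $\Phi$ convex. Given $R\ge1$, choose $s_1\le s_2$ in the closed support so that $\Phi'\le-1/R$ to the left of $s_1$, $|\Phi'|\le1/R$ between the two points, and $\Phi'\ge1/R$ to the right of $s_2$. We have

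$$\int F(s)\psi(s-l)\,ds=-\int\psi^{(-1)}(s-l)\,dF(s).$$

Split $dF$ into three parts, and estimate their contributions to the sum of absolute values over $l$ by (11).

- On $(s_1,s_2)$ the density is $-\Phi'F$. Extended by zero, it has total variation at most $C/R$. One more integration by parts bounds its contribution by $C/R$.
- The part at distance more than $R^2$ from $[s_1,s_2]$ has mass at most $2e^{-R}$ and contributes at most $Ce^{-R}$.
- The rest has mass at most $2$ and lies within $R^2$ of $\{s_1,s_2\}$. After we delete the $l$ within $2R^2$ of these points, it contributes at most $C/R^2$.

Taking $R$ large in terms of $\varepsilon$ finishes the proof. ∎

We now connect the coefficients $T_i$ with the uniform norm. Let $\zeta=(\zeta_i)$ range over the sign sequences indexed by $\{1,\dots,m\}\times\mathbf Z$, with the uniform product measure.

**LEMMA 5.** *If $\beta$ is small, there is a set $G$ of measure at least $e^{-n}$ such that*

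$$\frac{th}{V}\Big|\sum_i(\zeta_i-\zeta_i')\,T_i(f_\nu)\Big|\le C\|f_\nu\|+10\Delta\|\nu\|\tag{18}$$

*for every signed measure $\nu$ on $Q$ and all $\zeta,\zeta'\in G$.*

*Proof.* For $0\le s\le1$ consider the Riesz product

$$\Pi_s(x):=\prod_i\big(1+st\zeta_i\psi_i(x)\big)=\sum_{k\ge0}s^kW_k(x),$$

where $W_k$ is homogeneous of degree $k$ in the signs. It converges absolutely because $\sum_i|\psi_i|\le Cm$. It is nonnegative and has expectation $1$.

Fix distinct $s_0,\dots,s_{14}\in[0,1]$. Solve the Vandermonde system that makes $b_k:=\sum_r a_rs_r^k$ equal to $1$ for $k=1$ and to $0$ for the other $0\le k\le14$. Then

$$\pi_\zeta:=\sum_ra_r\Pi_{s_r}=W_1+\sum_{k\ge15}b_kW_k,\qquad|b_k|\le C,\qquad\mathbf E\int|\pi_\zeta|w\le C.$$

*Moments of the remainder.* Put $X_k(\theta):=\int U\sigma_\theta\,W_k\,w$. By orthogonality of the Walsh functions and (12),

$$\mathbf EX_k^2\le\frac{p^k}{k!}\iint U\sigma_\theta(x)\,U\sigma_\theta(x')\,\Gamma(x-x')^k\,w(x)w(x')\,dx\,dx'.$$

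Use $2|ab|\le a^2+b^2$, the bound $\int(U\sigma_\theta)^2w\le C\sqrt d\,h$, and (13). For $k\ge15$ this gives

$$\mathbf EX_k^2\le\Delta^2\,2^{-3d/4}\,\frac{(Cp)^k}{k!}\,d^{-\min(k,d)/4}.$$

Let $X':=\sum_{15\le k\le d}b_kX_k$ and $X'':=\sum_{k>d}b_kX_k$. Bonami's inequality [3] states that $\|\sum_kY_k\|_q^2\le\sum_k(q-1)^k\|Y_k\|_2^2$ for $q\ge2$ and homogeneous Walsh series $Y_k$ of degree $k$. Hence

$$\|X'/\Delta\|_q^2\le2^{-3d/4}\exp(Cqp\,d^{-1/4}),\qquad\|X''/\Delta\|_q^2\le d^{-d/4}\exp(Cqp).$$

In the first inequality take $q=\log^2d$, so that the right side is at most $2^{-d/2}$. In the second take $q=320$ and fix $\beta$ so small that the right side is at most $d^{-d/8}$. In both cases the $q$-th moment is at most $d^{-20d}$.

*Reduction to finitely many neurons.* The spectrum of $\chi'$ lies in $[-L,L]$, so $|\chi^{(k)}|\le L^k$. With $N=\lceil20L\rceil$, the Taylor polynomial of degree $N-1$ approximates $\chi$ on $[-2,2]$ within $(2L)^N/N!\le e^{-N}\le n^{-2}$.

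Write $b=\cos\phi$. Let $\Theta\subset Q$ be the product of a $1/(4N)$-net in $v$, for the geodesic distance, and a $1/(4N)$-net in $\phi$. We can take $|\Theta|\le(CN)^d\le d^{6d}n$. By Bernstein's inequality along great circles and in $\phi$, a polynomial $P$ of degree less than $N$ satisfies $\sup_Q|P|\le2\max_\Theta|P|$. In view of (15), every signed measure $\lambda$ on $|x|\le3/8$ satisfies

$$\sup_{\theta\in Q}\Big|\int U\sigma_\theta\,d\lambda\Big|\le2\max_{\theta\in\Theta}\Big|\int U\sigma_\theta\,d\lambda\Big|+6n^{-2}\|\lambda\|.\tag{19}$$

*The pigeonhole step.* Round the $2|\Theta|$ numbers $X'(\theta)/\Delta$ and $X''(\theta)/\Delta$, $\theta\in\Theta$, towards zero. This gives an integer vector $Z$. By the moment bounds, $\mathbf E\|Z\|_{\ell_1}\le2d^{-14d}n$. With probability at least $1/2$ we therefore have both

$$\|Z\|_{\ell_1}\le H:=8d^{-14d}n\qquad\text{and}\qquad\int|\pi_\zeta|w\le C.$$

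For any $0<y<1$, the number of integer vectors with $\|Z\|_{\ell_1}\le H$ is at most $y^{-H}\big((1+y)/(1-y)\big)^{2|\Theta|}$. For $y=d^{-7d}$ this is less than $e^n/2$. Hence there is a set $G$ of measure at least $e^{-n}$ on which $Z$ is constant and $\int|\pi_\zeta|w\le C$.

For $\zeta,\zeta'\in G$, define $\lambda$ by

$$(\pi_\zeta-\pi_{\zeta'})\,w\,dx=t\sum_i(\zeta_i-\zeta_i')\psi_i\,w\,dx+d\lambda.\tag{20}$$

Then $\|\lambda\|\le C+Ctm\le n$, and $|\int U\sigma_\theta\,d\lambda|\le4\Delta$ on $\Theta$. By (19), the same integral is at most $9\Delta$ in absolute value on $Q$. Thus $|\int Uf_\nu\,d\lambda|\le9\Delta\|\nu\|$. By (14), $|Uf_\nu|\le2\|f_\nu\|+2n^{-2}\|\nu\|$ on the support of $w$. Integrating $Uf_\nu$ against (20) gives (18). ∎

*Proof of Theorem 3.* Fix a large absolute integer $l_0$. Let $I$ be the set of pairs $(j,l)$ with $j\le m'$, $0\le l\le V/(128h)$, and $l$ divisible by $l_0$. Its cardinality $M$ satisfies

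$$V/C\le Mh/m\le V,\qquad M\ge\Lambda n/C.$$

For $\xi\in\{-1,1\}^I$ define

$$f^\xi:=\frac h{2m}\sum_{i\in I}\xi_i\phi_i,\qquad\phi_{j,l}(x):=\int_l^{l+1}\sigma(y_j\cdot x-hs)\,ds.$$

This function has the form (1), with $\tau$ uniform on the $m$ points $y_j/|y_j|$ and with $c$ taking the values $0$ and $\pm|y_j|/2$. Thus $\|c\|_\infty\le1$ and $\|c\|_1=Mh/(2m)\le V$.

We first estimate its coefficients. We have

$$T^0_{j,l'}(\phi_{j,l})=V\int_l^{l+1}\!\!\int_s^{s+1}\psi(y-l')\,w_j(hy)\,dy\,ds.$$

By (10), this lies between $1/16$ and $8$ when $l'=l$. By (10) and (11), the sum of its absolute values over the other multiples $l'$ of $l_0$ is at most $C/l_0^2\le1/200$. Together with (16) and (17), this gives

$$\frac1{20}\le T_i(\phi_i)\le9,\qquad\sum_{i'\in I\setminus\{i\}}|T_{i'}(\phi_i)|\le\frac1{100}\qquad(i\in I).$$

Consequently, if $\delta\in\{-1,0,1\}^I$ differs from $\xi$ in at most $M/1000$ places, then

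$$\sum_{i\in I}\delta_iT_i(f^\xi)\ge\frac h{2m}\cdot\frac M{40}\ge\frac V{C_1},\tag{21}$$

where $C_1$ is absolute. Put $\varepsilon:=1/(2C_1A)$ and take $N_\varepsilon$ from Lemma 4.

Next we choose $\xi$. Let $J\subset I$ with $|J|\le N_\varepsilon n$. By Fubini's theorem, we can fix all the signs outside $I\setminus J$ so that the corresponding section $G_J\subset\{-1,1\}^{I\setminus J}$ of $G$ has measure at least $e^{-n}$. The concentration inequality for Hamming distance [4, Chap. 7] gives, for a uniformly random $\tilde\xi$,

$$\mathbf P\big(\operatorname{dist}(\tilde\xi|_{I\setminus J},G_J)>u\big)\le e^{n}\exp(-u^2/(4M)).$$

Take $u=M/3000$. There are at most $(eM/(N_\varepsilon n))^{N_\varepsilon n}$ sets $J$. Fix $\Lambda=\Lambda(A)$ so large that $N_\varepsilon n\le M/3000$ and

$$2\Big(\frac{eM}{N_\varepsilon n}\Big)^{N_\varepsilon n}e^n\exp\Big(-\frac{M}{4\cdot3000^2}\Big)<1.$$

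Then there is a single $\xi$ such that, for every $J$, the restrictions of both $\xi$ and $-\xi$ are within distance $u$ of $G_J$. So for every $J$ there are $\zeta,\zeta'\in G$ for which $\delta:=(\zeta-\zeta')/2$ vanishes outside $I\setminus J$ and differs from $\xi$ in at most $M/1000$ places of $I$. Let $f:=f^\xi$.

Now let $g=\sum_{k=1}^na_k\sigma_{\theta_k}$ with $\sum|a_k|\le AV$. Let $J$ consist of the indices in $I$ that Lemma 4 deletes for at least one $\theta_k$, and take the corresponding $\zeta,\zeta',\delta$. Then

$$\Big|\sum_i\delta_iT_i(g)\Big|\le\varepsilon AV=\frac V{2C_1}.$$

Combine this with (21), and apply (18) to $f-g$. Its representing measure has total variation at most $2(A+1)$, so

$$C\|f-g\|\ge\frac{th}{C_1}-20(A+1)\Delta\ge\Delta\Big(\frac1{C_1}\sqrt{\frac{pV}{2\Lambda}}-20(A+1)\Big).$$

Since $pV\ge\beta\sqrt d\log d$, the subtracted term is at most half of the first for $d\ge d(A)$. Finally,

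$$\Delta\sqrt{pV}=\sqrt{\beta\gamma V\log d}\;n^{-1/2-1/(2d)},$$

which proves (7). ∎

*Remarks.* (1) Because $\tau$ is arbitrary, Theorem 1 covers Barron's Fourier class. Suppose that $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega$ is real, with $\hat f$ integrable and $B_f:=\int|\omega||\hat f(\omega)|\,d\omega<\infty$. As in [1, 10], insert the identity

$$e^{irs}=e^{-ir}+ir\int_{-1}^1\sigma(s+b)\,e^{-irb}\,db,\qquad|s|\le1.$$

Let $\tau$ be the image of $|\omega||\hat f(\omega)|\,d\omega/B_f$ under $\omega\mapsto\omega/|\omega|$. Then $f$ is a constant plus a function (1) with $\|c\|_\infty\le B_f$. For $n\ge2^d$ it is therefore approximated by $n+1$ neurons within $CB_f\sqrt{\log d}\;n^{-1/2-1/(2d)}$.

(2) Three questions are not settled here. Theorem 3 assumes a bound on $\sum|a_k|$, and we have not proved it for unrestricted coefficients. Its measure $\tau$ is not rotation-invariant, so we do not claim that (6) is sharp in $d$. For arbitrary measures $\nu$, our results place the order of the best constant in (3) between $d^{1/4}\sqrt{\log d}$ and $\sqrt d$.
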